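# Lower bounds for the projected semismooth Newton method on correlation matrix problems without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected semismooth Newton method of Li and Li converges quadratically under constraint nondegeneracy and strict complementarity. We study what remains without the second hypothesis, for implementations whose active-set scaling is at most the identity and whose Newton residuals are of second order. For every rational square matrix $W$ we construct a nondegenerate correlation matrix problem on which the method simulates the recurrence $\xi\mapsto\max(W\xi,0)$. The dual objective is analytic near the solution, and its Hessian at the solution has condition number at most 3. The method is locally $T$-step quadratic for some $T$ exactly when the recurrence is nilpotent, and the least $T$ is within 7 of the nilpotency index. For matrices of order 29, the least $T$ is unbounded, and convergence can be only linear from an open set of starting points. For one fixed feasible set, local superlinear convergence is undecidable and $T$ has no computable bound.

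**Keywords:** correlation matrix; projected Newton method; strict complementarity; convergence rate; undecidability

## 1. Introduction

This paper concerns the correlation matrix calibration problem

$$
\begin{aligned}
\min\ & \tfrac12\|X-G\|_F^2\\
\text{s.t. }& X_{ii}=1,\quad i=1,\dots,n,\\
& X_{in}\ge0,\quad i=1,\dots,q,\\
& X\succeq0,
\end{aligned}\tag{1}
$$

where $G$ is a symmetric matrix of order $n>q$. It is a least squares covariance matrix problem with entrywise bounds. Put $\mathcal A(X)=(X_{11},\dots,X_{nn},X_{1n},\dots,X_{qn})$, let $b$ collect the right-hand sides, and let $\mathcal Q=\{n+1,\dots,n+q\}$. The dual problem [3,12] is

$$
\min\ \theta(y)=\tfrac12\|\Pi(G+\mathcal A^*y)\|_F^2-b^Ty\qquad\text{s.t. } y_i\ge0,\ i\in\mathcal Q, \tag{2}
$$

where $\Pi$ projects onto the positive semidefinite cone. The function $\theta$ is convex, with gradient $g(y)=\mathcal A\Pi(G+\mathcal A^*y)-b$. A solution $y^*$ of (2) yields the solution $X^*=\Pi(G+\mathcal A^*y^*)$ of (1).

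Qi and Sun [14] gave a quadratically convergent semismooth Newton method for the case $q=0$. To handle inequalities, Li and Li [11] combined it with the projected Newton method of Bertsekas [1]. They obtained quadratic convergence under constraint nondegeneracy and *strict complementarity*, which means $y_i^*+g_i(y^*)>0$ for all $i\in\mathcal Q$. Their Remark 3 notes that the latter hypothesis is inherited from [1]. It is still assumed in recent work on such methods [17].

The smoothing Newton method of Gao and Sun [6] needs only nondegeneracy, and for polyhedral projections Ding, Feng and Li [4] dispense with nondegeneracy as well. On the other hand, some Newton-type methods are known to slow down when strict complementarity fails [5,7]. One may therefore ask how far the theorem of Li and Li extends. Is strict complementarity superfluous? If not, what is the weakest condition that gives superlinear convergence, and what rate does it guarantee?

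We show that no checkable condition answers the second question. Our results hold for all implementations that satisfy Assumption 1 in Section 3, and they use only problems that are nondegenerate, well conditioned and analytic at the dual solution.

* The method can simulate any recurrence $\xi\mapsto\max(W\xi,0)$ with rational $W$. The number $T$ of iterations needed to square the error, uniformly near $y^*$, equals the nilpotency index of the recurrence up to an additive 7 (Theorem 3.2).
* For $n=29$, this number can be finite and arbitrarily large. Convergence can also be only linear from an open set (Corollary 4.1).
* For one fixed pair $(n,q)$, no algorithm decides from $G$ whether the method is locally superlinear, and no computable function of $G$ bounds $T$ (Theorem 4.4).

There are two obstacles to the simulation. First, a Hessian is symmetric, so a signal sent forward is also sent back. We use the projection to remove the backward signal. Second, a local rate is a statement about all nearby starting points, including those with an unintended active set. We use two positive multipliers to force the active set to alternate between two prescribed blocks.

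That recurrences of this kind can compute is known from Siegelmann and Sontag [15]. Blondel, Bournez, Koiran and Tsitsiklis [2] proved that nilpotence of saturated linear systems is undecidable, using Hooper's theorem on immortal Turing machines [8]. We need a homogeneous version of their result that tolerates errors, and we prove it by adapting their ideas. The new step is the realization of arbitrary recurrences by the projected Newton iteration. Unlike results on noncomputable optimizers [10], ours concern problems whose solutions are rational and known in advance.

Section 2 recalls the method and constructs the matrices $G$. Section 3 analyzes the convergence rate on them, and Section 4 derives the lower bounds.

We write $e$ for a vector of ones, $e_i$ for a coordinate vector, and $[\xi]_+=\max(\xi,0)$ componentwise. The projection onto the feasible set of (2) is $[\,\cdot\,]^+$. Unmarked norms are Euclidean or spectral, and a power of a map denotes an iterate.

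## 2. The projected semismooth Newton method and the test matrices

We recall the method of [11] with zero stopping tolerance. A run that reaches $y^*$ is continued as a constant sequence.

**Algorithm 2.1** (Li and Li [11]).

*Step 0.* Choose a feasible $y^0$, numbers $\rho\in(0,1)$, $\sigma\in(0,\frac12)$, $\epsilon>0$, and a diagonal matrix $M\succ0$. Set $k=0$.

*Step 1.* Put $\omega_k=\|y^k-[y^k-Mg(y^k)]^+\|$ and
$$I_k=\{i\in\mathcal Q:\ y_i^k\le\min(\epsilon,\omega_k),\ g_i(y^k)>0\}.$$
Let $\bar I_k$ be its complement in $\{1,\dots,n+q\}$.

*Step 2.* Put $d_{I_k}=-(Z^k)^{-1}y^k_{I_k}$, where $Z^k\succ0$ is diagonal. Obtain $d_{\bar I_k}$ by approximately solving
$$(V^k_{\bar I_k\bar I_k}+\nu_kI)\,d_{\bar I_k}=-g_{\bar I_k}(y^k),$$
where $V^k$ is a generalized Hessian of $\theta$ at $y^k$ and $\nu_k\ge0$. A scaled gradient direction is substituted if a residual test or a descent test fails.

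*Step 3.* With $y(\alpha)=[y^k+\alpha d]^+$, let $\alpha_k$ be the first $\alpha$ among $1,\rho,\rho^2,\dots$ such that
$$
\theta(y(\alpha))-\theta(y^k)\le\sigma\Big(\alpha\, g_{\bar I_k}(y^k)^Td_{\bar I_k}+g_{I_k}(y^k)^T(y(\alpha)-y^k)_{I_k}\Big).\tag{3}
$$
Set $y^{k+1}=y(\alpha_k)$, increase $k$ and return to Step 1.

The method is *locally $T$-step quadratic* if there are a constant $C$ and a neighborhood of $y^*$ such that every run started there converges to $y^*$ and satisfies
$$\|y^{k+T}-y^*\|\le C\|y^k-y^*\|^2\quad\text{for all }k.$$
It is *locally superlinear* if $\|y^k-y^*\|^{1/k}\to0$ for every run started near $y^*$. The first property implies the second.

We call $G$ *regular* if the following conditions hold.

1. Problem (2) has a unique solution $y^*$, and constraint nondegeneracy holds at $X^*$. That is, the active components of $\mathcal A$ are surjective on the space $\{X^*R+R^TX^*:R\in\mathbb R^{n\times n}\}$.
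2. The matrix $G+\mathcal A^*y^*$ is nonsingular, so $\theta$ is analytic near $y^*$.
3. $\frac13I\preceq\nabla^2\theta(y^*)\preceq I$.

For $W\in\mathbb Q^{r\times r}$, define $\phi_W(\xi)=[W\xi]_+$ on $\mathbb R^r_+$. A map $f:\mathbb R_+^r\to\mathbb R_+^r$ is *nilpotent* if $f^N=0$ for some $N$, and the least such $N$ is its *index*. For $\vartheta\in(0,1)$, we call $f$ *$\vartheta$-persistent* if there are $\bar\xi\ge0$ and $\delta>0$ such that every nonnegative sequence with
$$
\|\xi^0-\bar\xi\|\le\delta,\qquad\|\xi^{k+1}-f(\xi^k)\|\le\delta\vartheta^k\tag{4}
$$
satisfies $\|\xi^k\|\ge\delta$ for all $k$. This also applies to finite sequences, since they can be continued exactly.

We now construct a matrix $G(W,\vartheta)$ from rational $W$ and $\vartheta$. Fix rational numbers $0<\gamma\le(1-2\sigma)/20$ and $0<\kappa\le1$ with $M\succeq\kappa I$. Let $\chi=\sum_{i,j}|W_{ij}|$, and put
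$$
\bar W=\begin{pmatrix}W&e\\-\chi^2e^T&0\end{pmatrix},\qquad L=\sum_{i,j}|\bar W_{ij}|\ge1,
$$
$$
\ell=2r+2,\qquad\beta=\frac\gamma\ell,\qquad\mu=\frac{\kappa\beta^2}{50},\qquad\tau=\frac{\mu\vartheta}{3L}.
$$
Define two symmetric matrices of order $\ell$ and a map on $\mathbb R_+^\ell$ by
$$
K=\begin{pmatrix}I&-\tau\bar W\\-\tau\bar W^T&I\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad\Psi(w)=[-\tau^{-1}KJw]_+ .
$$
The next lemma shows that the part of $\Psi$ driven by $\bar W^T$ dies out.

**Lemma 2.2.** *For $w\ge0$ we have $\|\Psi(w)\|\le L\|w\|$, and $\Psi^4(w)$ has the form $(\xi,0)$ with $\xi\in\mathbb R_+^r$. Moreover, $\Psi(\xi,0)=(\phi_W(\xi),0)$. If $\phi_W^N=0$, then $\Psi^{N+4}=0$. If $\phi_W$ is $\vartheta$-persistent, so is $\Psi$.*

**Proof.** Write $w=(\xi,\xi_0,\zeta,\zeta_0)$ with scalar $\xi_0,\zeta_0$. The components of $\Psi(w)$ are
$$
\begin{aligned}
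\xi^+&=[W\xi+\xi_0e-\zeta/\tau]_+,&\xi_0^+&=[-\chi^2e^T\xi-\zeta_0/\tau]_+=0,\\
\zeta^+&=[W^T\zeta-\chi^2\zeta_0e-\xi/\tau]_+,&\zeta_0^+&=[e^T\zeta-\xi_0/\tau]_+ .
\end{aligned}
$$
These formulas give $\Psi(\xi,0)$. Dropping the terms divided by $\tau$ gives the norm bound.

Along an orbit, for $j\ge1$, we have $\xi_0^j=0$, $\zeta_0^{j+1}=e^T\zeta^j$ and $e^T\zeta^{j+1}\le\chi e^T\zeta^j$. Each entry of $W^T\zeta^{j+1}$ is therefore at most $\chi^2\zeta_0^{j+1}$, so $\zeta^{j+2}=0$. Hence $\xi_0^4$, $\zeta^4$ and $\zeta_0^4$ vanish. The claim on nilpotence follows.

Finally, let $w^k$ satisfy (4) for $\Psi$, with center $(\bar\xi,0)$ and constant $\delta'$. Since $\Psi$ is Lipschitz, $w^k$ is within $O(\delta'\vartheta^k)$ of $\Psi^4(w^{k-4})$ if $k\ge4$, and of $\Psi^k(\bar\xi,0)$ if $k<4$. Its last three parts are thus $O(\delta'\vartheta^k)$. For small $\delta'$, its first part satisfies (4) for $\phi_W$, so $\|w^k\|\ge\delta\ge\delta'$. $\square$

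Let $c_1=(1,0)^T$ and $c_2=(-\frac35,\frac45)^T$. Put
$$
B=\beta\,(c_1e^T\ \ c_2e^T)\in\mathbb Q^{2\times2\ell},\qquad
S=\begin{pmatrix}K^{-1}&\tau J\\\tau J&K^{-1}\end{pmatrix},\qquad
Q=\begin{pmatrix}I&-B\\-B^T&S+B^TB\end{pmatrix}.
$$
Since $\|K-I\|\le\tau L\le\frac12$, we have
$$
\|B\|\le\gamma,\qquad\|S-I\|\le3\tau L\le\mu,\qquad\|Q-I\|\le\gamma+\mu+\gamma^2\le\tfrac1{10}.\tag{5}
$$
The order of $Q$ is $q=4r+6$. Set $n=2q+1=8r+13$ and $\Gamma=(\frac32Q-I)^{-1}-I$. By (5), $0\prec\Gamma\preceq2I$. Define
$$
X^*=\begin{pmatrix}I&I&0\\I&I&0\\0&0&1\end{pmatrix},\qquad
Y=X^*-\frac12\begin{pmatrix}\Gamma&-\Gamma&0\\-\Gamma&\Gamma&0\\0&0&0\end{pmatrix},
$$
$$
y^*=e_{n+1}+e_{n+2},\qquad G(W,\vartheta)=Y-\mathcal A^*y^*.
$$
This matrix is rational and computable from $W$ and $\vartheta$.

Write $s=y-y^*=(z,u,x)\in\mathbb R^n\times\mathbb R^2\times\mathbb R^{2\ell}$. The first $\ell$ and the last $\ell$ indices of $x$ are called the two *blocks*.

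**Lemma 2.3.** *The matrix $G(W,\vartheta)$ is regular, with solutions $X^*$ and $y^*$. Moreover, $g(y^*)=0$, and $H=\nabla^2\theta(y^*)$ satisfies*
$$
s^THs=z^TH_0z+\tfrac38\big(\|u-Bx\|^2+x^TSx\big),\qquad\tfrac12I\preceq H_0\preceq I.\tag{6}
$$

**Proof.** Let $f_i$ be orthonormal eigenvectors of $\Gamma$, with eigenvalues $\lambda_i\in(0,2]$. Then $Y$ has the eigenvectors $(f_i,f_i,0)/\sqrt2$, $(f_i,-f_i,0)/\sqrt2$ and $e_n$, with eigenvalues $2$, $-\lambda_i$ and $1$. Thus $Y$ is nonsingular, $\Pi(Y)=X^*$ and $g(y^*)=0$.

Denote these eigenvectors by $p_1,\dots,p_n=e_n$. The standard formula for the derivative of $\Pi$ (see [14]) gives
$$s^THs=\sum_{i,j}\Omega_{ij}\big(p_i^T(\mathcal A^*s)p_j\big)^2 .$$
Here $\Omega_{ij}$ is $1$ for two positive eigenvalues, $0$ for two negative ones, and $a/(a+a')$ for eigenvalues $a>0>-a'$.

Put $t=(u,x)$. The terms in which exactly one of $i,j$ equals $n$ depend only on $t$. Their sum is
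$$\tfrac14\sum_i\Big(1+\frac1{1+\lambda_i}\Big)(f_i^Tt)^2=\tfrac38t^TQt .$$
The other terms depend only on $z$, and their sum is at most $\|z\|^2$. Since $2/(2+\lambda_i)\ge\frac12$, it is at least
$$z_n^2+\tfrac12\sum_i\|\operatorname{Diag}(z)(f_i,f_i,0)\|^2\ge\tfrac12\|z\|^2 .$$
This proves (6). By (5), $\frac13I\preceq H\preceq I$, so $y^*$ is the unique minimizer of the convex function $\theta$.

All constraints are active at $X^*$. In $\mathcal A(X^*R+R^TX^*)$, diagonal matrices $R$ produce the first $n$ coordinate vectors, and $R=e_ne_i^T$ produces $e_{n+i}$. Hence constraint nondegeneracy holds. $\square$

Strict complementarity fails exactly at the indices of $x$.

## 3. Convergence analysis

From now on, we fix an implementation of Algorithm 2.1 that has the following properties on regular problems.

**Assumption 1.** We have $Z^k\preceq I$. There is a constant $c_0$, which may depend on the problem, such that for $y^k$ near $y^*$,
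$$\|g_{\bar I_k}(y^k)+V^k_{\bar I_k\bar I_k}d_{\bar I_k}\|\le c_0\|g_{\bar I_k}(y^k)\|^2 .$$

**Remark 1.** These are the conditions behind the quadratic rate in the strictly complementary case. The first makes a unit step set the variables in $I_k$ to zero, whereas $Z^k=2I$ would only halve them. It holds for (1) when $Z^k$ is taken from the diagonal of $V^k$, as in [11]. The second is the usual inexact Newton condition. It holds whenever the Newton direction is used with regularization and relative residual of order $\|g_{\bar I_k}(y^k)\|$.

Let $G=G(W,\vartheta)$. Write $s^k=y^k-y^*$ and $w^k=s^k_{I_k}$.

**Lemma 3.1.** *There are a constant $C_0$ and a ball around $y^*$ such that the following holds when $y^k$ lies in the ball. Call step $k$ slow if $\mu\|w^k\|>C_0\|s^k\|^2$.*

*(i) The unit step is accepted, and $\|s^{k+1}\|\le2\gamma\|w^k\|+C_0\|s^k\|^2\le3\gamma\|s^k\|$.*

*(ii) If step $k$ is slow, then $I_{k+1}$ is contained in a block. If also $I_k$ is contained in a block, then $I_{k+1}$ is the whole of the other block.*

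*(iii) If step $k$ is slow and $I_k$ is a whole block, then $\|w^{k+1}-\tau^2\Psi(w^k)\|\le C_0\|s^k\|^2$.*

**Proof.** We drop the index $k$ and write $\mathcal I=I_k$. Since $\omega=O(\|s\|)$, near $y^*$ the threshold in Step 1 is $\omega$, and $\mathcal I$ contains only indices of $x$. Let $F$ be the set of the other indices of $x$. Extend $w$ by zeros to $\mathbb R^{2\ell}$, and define
$$v_{\mathcal I}=0,\qquad v_F=-S_{FF}^{-1}S_{F\mathcal I}w_{\mathcal I}.$$
By (5), $\|v\|\le2\mu\|w\|$.

We have $g(y)=Hs+O(\|s\|^2)$ and $V=H+O(\|s\|)$. By Assumption 1, the Newton step moves the free variables to within $O(\|s\|^2)$ of the minimizer of (6) with $x_{\mathcal I}$ fixed. That minimizer is $(0,B(w+v),w+v)$.

Let $\hat s$ equal $s+d$ outside $\mathcal I$ and zero on $\mathcal I$, and let $s^+=y(1)-y^*$. Since $Z\preceq I$,
$$
\hat s=(0,B(w+v),v)+O(\|s\|^2),\qquad s^+=(0,B(w+v),[v]_+)+O(\|s\|^2).\tag{7}
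$$
Both leading terms have norm at most $2\gamma\|w\|$.

By (6), the gradient $g^+=g(y(1))$ has the parts $\frac38(u^+-Bx^+)$ and $\frac38(Sx^+-B^T(u^+-Bx^+))$, up to $O(\|s\|^2)$. Hence (5) and (7) give
$$
\max\Big\{\|x^+\|,\ \|\tfrac83g_u^+-Bw\|,\ \|\tfrac83g_x^++B^TBw\|\Big\}\le3\mu\|w\|+O(\|s\|^2).\tag{8}
$$
Choose $C_0$ so that the remainders in (7) and (8) are at most $C_0\|s\|^2$. Then shrink the ball so that $C_0\|s\|\le\gamma$.

(i) Both $\|\hat s\|$ and $\|s^+\|$ obey the stated bounds. For $\alpha=1$, the left side of (3) is therefore at most
$$-\tfrac12s^THs+\tfrac92\gamma^2\|s\|^2+O(\|s\|^3).$$
The right side is
$$\sigma g(y)^T(\hat s-s)\ge-\sigma s^THs-\tfrac32\gamma\|s\|^2-O(\|s\|^3).$$
Since $(\frac12-\sigma)s^THs\ge\frac{10}3\gamma\|s\|^2$ and $\gamma\le\frac1{20}$, inequality (3) holds in a small enough ball.

(ii) Let $m_1,m_2$ be the sums of the entries of $w\ge0$ over the two blocks. The formulas below are symmetric in the blocks, so suppose $m_1\ge m_2$. As the step is slow, $m_1>0$ and the right side of (8) is at most $4\mu\|w\|\le8\mu m_1$. Also,
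$$
B^TBw=\beta^2\big((m_1-\tfrac35m_2)e,\ (m_2-\tfrac35m_1)e\big),\qquad\|Bw\|\ge\tfrac45\beta m_1 .
$$
The projection in the definition of $\omega^+$ does not affect the two multipliers near 1. Therefore
$$\omega^+\ge\kappa\|g_u^+\|\ge\tfrac38\kappa(\tfrac45\beta-8\mu)m_1\ge8\mu m_1\ge\|x^+\| .$$
So $I_{k+1}$ consists of exactly those indices of $x$ where $g^+$ is positive.

On the first block, $\frac83g_i^+\le(-\frac25\beta^2+8\mu)m_1<0$. If $\mathcal I$ is contained in a block, it must be the first one, and $m_2=0$. Then $\frac83g_i^+\ge(\frac35\beta^2-8\mu)m_1>0$ on the second block.

(iii) Now $F=I_{k+1}$ by (ii), and $S_{FF}=K^{-1}$, $S_{F\mathcal I}=\tau J$. Thus $[v_F]_+=\tau^2\Psi(w^k)$, and (7) applies. $\square$

We can now read off the convergence rate from the recurrence.

**Theorem 3.2.** *Let Assumption 1 hold, and let $G=G(W,\vartheta)$.*

*(i) If $\phi_W^N=0$, then Algorithm 2.1 is locally $(N+7)$-step quadratic.*

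*(ii) If Algorithm 2.1 is locally $T$-step quadratic, then $\phi_W^T=0$.*

*(iii) If $\phi_W$ is $\vartheta$-persistent, there are $c>0$ and an open set of feasible starting points, with $y^*$ in its closure, from which every run satisfies*
$$c\,\tau^{2k}\|y^0-y^*\|\le\|y^k-y^*\|\le(3\gamma)^k\|y^0-y^*\|\qquad\text{for all }k.$$

**Proof.** By Lemma 3.1(i), a run started in the ball stays there and satisfies the upper bound in (iii).

(i) Suppose that a step $j\in\{k,\dots,k+N+5\}$ is not slow. Then $\|s^{j+1}\|=O(\|s^j\|^2)$ by Lemma 3.1(i). As the errors decrease, $\|s^{k+N+7}\|=O(\|s^k\|^2)$.

Suppose instead that all these steps are slow. By Lemma 3.1(ii), the sets $I_{k+2},\dots,I_{k+N+6}$ are whole blocks. Since $\Psi$ is Lipschitz and positively homogeneous, Lemmas 3.1(iii) and 2.2 give
$$w^{k+N+6}=\tau^{2(N+4)}\Psi^{N+4}(w^{k+2})+O(\|s^k\|^2)=O(\|s^k\|^2).$$
Lemma 3.1(i) again yields $\|s^{k+N+7}\|=O(\|s^k\|^2)$.

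(ii) We first show how to start the simulation at a given $\bar w\in\mathbb R_+^\ell$. Put $\bar x=(\bar w,0)$ and $\bar s=(0,B\bar x+Rc_2,\bar x)$, with a scalar $R>0$. Then
$$\tfrac83H\bar s=\big(0,\ Rc_2,\ S\bar x+R\beta(\tfrac35e,-e)\big).$$
Choose $R$ so large that the last part is positive on the first block and negative on the second, and that $\frac38\kappa R>\|\bar x\|$. Let $U$ be the intersection of a small closed ball around $\bar s$ with $\{x\ge0\}$. For all small $t>0$ and all $s^0\in tU$, these strict inequalities show that $I_0$ is the first block.

Suppose $\phi_W^T(\xi)\ne0$. Take $\bar w=(\xi,0)$ and $s^0=t\bar s$. Then $\Psi^j(\bar w)\ne0$ for $j\le T$, and $\|s^j\|=O(t)$. For small $t$, induction with Lemma 3.1 shows for each $j\le T$ that $I_j$ is a block, that
$$w^j=t\tau^{2j}\Psi^j(\bar w)+O(t^2),$$
and hence that step $j$ is slow. Thus $\|s^T\|/\|s^0\|^2\to\infty$ as $t\to0$.

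(iii) By Lemma 2.2, $\Psi$ is $\vartheta$-persistent, with some center $\bar w$ and constant $\delta$. Construct $U$ as above, so small that the first block of each of its points is within $\delta$ of $\bar w$. Let $D=\max_{s\in U}\|s\|$ and $\lambda=2L\tau^2$. Note that $\lambda\le1$ and $\lambda^2\le\tau^2\vartheta$. Take $t$ small enough that, in addition,
$$
C_0D^2\lambda^{-2}t<\min\{\mu\delta,\ \tau^2\delta,\ \tau^2D\}.\tag{9}
$$
For $s^0\in tU$, we prove the following by induction on $k$:

* $I_k$ is a block;
* $\|w^k\|\le Dt\lambda^k$ and $\|s^k\|\le Dt\lambda^{k-1}$;
* the vectors $w^j/(t\tau^{2j})$, $j\le k$, satisfy (4) for $\Psi$.

These statements hold for $k=0$. Assume them for $k$. Persistence gives $\|w^k\|\ge\delta t\tau^{2k}$, while
$$C_0\|s^k\|^2\le(C_0D^2\lambda^{-2}t)\,t\,\tau^{2k}\vartheta^k .$$
By the first bound in (9), step $k$ is slow. So $I_{k+1}$ is a block and $\|s^{k+1}\|\le(2\gamma+\mu)\|w^k\|\le Dt\lambda^k$. By the second bound and Lemma 3.1(iii), condition (4) holds for one more step. By the third bound and Lemma 2.2,
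$$\|w^{k+1}\|\le\tau^2LDt\lambda^k+\tau^2Dt\lambda^k\le Dt\lambda^{k+1}.$$
This completes the induction. Hence $\|s^k\|\ge\|w^k\|\ge(\delta/D)\tau^{2k}\|s^0\|$ for all $k$. The required open set is the union of the sets $y^*+t\operatorname{int}U$ over small $t>0$. $\square$

**Remark 2.** The theorem concerns the order of convergence. The linear rate in (iii) is fast, as one expects for a well-conditioned problem. Part (ii) concerns the estimate that is uniform near $y^*$, and an individual run may converge faster.

## 4. Examples and undecidability

### (a) An explicit family

**Corollary 4.1.** *Let Assumption 1 hold. For rational $c\ge0$, put*
$$W=\begin{pmatrix}c&-1\\1&0\end{pmatrix},\qquad G=G(W,\tfrac12),$$
*so that $n=29$ and $q=14$. If $c=2\cos\varphi$ with $0<\varphi\le\pi/2$, the least $T$ for which Algorithm 2.1 is locally $T$-step quadratic satisfies*
$$\lceil\pi/\varphi\rceil\le T\le\lceil\pi/\varphi\rceil+7 .$$
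*If $c\ge2$, convergence is only linear from an open set of starting points with $y^*$ in its closure.*

**Proof.** An orbit of $\phi_W$ has the form $(t_{k+1},t_k)$ with $t_{k+2}=[ct_{k+1}-t_k]_+$. For $c=2\cos\varphi$, a nonzero orbit begins as $t_k=R\sin(k\varphi+\psi)$, where $R>0$ and $0\le\psi\le\pi-\varphi$. It vanishes at the first $k$ with $k\varphi+\psi\ge\pi$. The index is therefore $\lceil\pi/\varphi\rceil$.

For $c\ge2$, the map does not decrease $\xi_1-\xi_2$ on the nonnegative orthant. Along a sequence (4) with $\bar\xi=(1,0)$ and $\vartheta=\frac12$, this difference is always at least $1-6\delta$. So $\phi_W$ is $\frac12$-persistent. Theorem 3.2 gives both claims. $\square$

### (b) A stack machine

We use the following theorem of Minsky [13, Chapter 14]. There is a two-counter machine $\mathcal U$ for which it is undecidable, given $a\in\mathbb N$, whether $\mathcal U$ halts from the counter values $(a,0)$. Each transition of $\mathcal U$ increments a counter, or tests a counter and decrements it if it is nonzero.

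A *stack machine* over a finite alphabet $\Sigma$ is a finite list of rules
$$(p_1,\dots,p_7)\to(p_1',\dots,p_7'),$$
whose entries are finite, possibly empty, words. A configuration is a 7-tuple of finite or infinite words. A rule applies if the $j$th word begins with $p_j$ for every $j$, and it replaces each $p_j$ by $p_j'$. We require that at most one rule applies to any configuration. The machine stops if none does.

We need a machine that keeps restarting $\mathcal U$ from any configuration. The use of recursion for this purpose is Hooper's idea [8]; see also [9].

**Lemma 4.2.** *From $a$ one can compute a stack machine, with alphabet and number of rules independent of $a$, that has the following properties.*

*(i) If $\mathcal U$ halts on $a$, there is $T_0$ such that no configuration admits $T_0$ successive steps.*

*(ii) Otherwise, some configuration whose words have length at most one admits infinitely many steps.*

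**Proof.** The stacks are two budgets $\mathsf B_0,\mathsf B_1$, two counters $\mathsf C_1,\mathsf C_2$, a log $\mathsf L$, a stack of return addresses, and a stack whose top symbol is the program position.

A counter value is a string of tokens $\bullet$ above a marker $\#$. The log records transitions of $\mathcal U$, and its top determines the current state, with $\#$ denoting the initial state. A token can be *taken* from a budget if its top symbol is $\bullet$, which is then removed, or $\infty$, which is left in place. Let $|\mathsf B|\in\mathbb N\cup\{\infty\}$ be the number of tokens that can be taken from $\mathsf B$ in succession.

The machine executes the following procedure $P(i)$, where $i\in\{0,1\}$, $\mathsf B=\mathsf B_i$ and $\mathsf B'=\mathsf B_{1-i}$.

1. Push $\#$ onto $\mathsf B'$, $\mathsf L$ and $\mathsf C_2$. Push $\bullet^a\#$ onto $\mathsf C_1$.
2. While $|\mathsf B|>0$: call $P(1-i)$; move a token from $\mathsf B$ to $\mathsf B'$; perform and log one transition of $\mathcal U$.
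3. While $|\mathsf B'|>0$: move a token from $\mathsf B'$ to $\mathsf B$; remove and undo the last logged transition; call $P(1-i)$; check that $|\mathsf B|>0$.
4. Remove the words listed in line 1 from the tops of their stacks, and return.

The machine stops if a check fails or an operation is impossible. In particular, it stops if a transition is requested after $\mathcal U$ has halted. Each instruction is a fixed finite set of rules, and $a$ enters only through the word $\bullet^a\#$.

It suffices to consider configurations of infinite words and the particular configuration given below. In both cases, no budget test meets an empty stack. Let $N_a\le\infty$ be the number of transitions that $\mathcal U$ makes on input $a$. The *budget* of a call is the value of $|\mathsf B|$ at its start.

A call with finite budget $m\le N_a$ returns and restores the stacks. This follows by induction on $m$, since its subcalls have budgets $0,\dots,m-1,m-1,\dots,0$. Consequently, a call with budget greater than $N_a$ stops the machine in line 2. If $N_a=\infty$, the call $P(0)$ with $\mathsf B_0=\infty$ and the other data and return stacks empty never ends. This proves (ii).

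Now let $N_a<\infty$, and suppose that some configuration of infinite words admits an infinite run. Every call begun during the run has budget at most $N_a$ and restores the stacks. Skip these calls. What remains is the execution of $P$ in progress at the start, then the one to which it returns, and so on.

Each pass through a loop makes a call with budget $|\mathsf B'|\le N_a$. This budget rises by one per pass in line 2 and falls by one per pass in line 3. So each remaining execution ends, and there must be infinitely many of them.

Let $m_j$ be the value of $|\mathsf B|$ at the end of the $j$th execution. The next one resumes just after a call, with $|\mathsf B'|=m_j$. It later reaches the loop test of line 3 with $|\mathsf B'|\ge m_j$, so $m_j\le N_a+1$. If it resumes in line 2, it adds a token to $\mathsf B'$. If it resumes in line 3, the check ensures $|\mathsf B|\ge1$. In both cases all tokens of $\mathsf B'$ are finally moved to $\mathsf B$, so $m_{j+1}\ge m_j+1$. This is a contradiction.

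The configurations of infinite words that admit $k$ steps thus form decreasing closed subsets of the compact space $(\Sigma^{\mathbb N})^7$, with empty intersection. One of these sets is empty. Extending finite words to infinite ones preserves all steps, so (i) follows. $\square$

### (c) From the machine to a recurrence

We encode stacks by real numbers, as in [2,15].

**Lemma 4.3.** *There is a fixed $r$ such that from $a$ one can compute $W_a\in\mathbb Q^{r\times r}$ and a rational $\vartheta_a\in(0,1)$ with the following property. The map $\phi_{W_a}$ is nilpotent if $\mathcal U$ halts on $a$, and it is $\vartheta_a$-persistent otherwise.*

**Proof.** Take the machine of Lemma 4.2. Number its symbols $1,\dots,|\Sigma|$, and let $l\ge1$ bound the lengths of the words in its rules. Put
$$\Lambda=2|\Sigma|+1,\qquad\Delta=\tfrac12\Lambda^{-l-1},\qquad\vartheta_a=\tfrac12\Lambda^{-l}.$$

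*Encoding.* For a symbol $i$, let $\pi_i(t)=(t+2i-1)/\Lambda$. For a word $p=i_1\cdots i_k$, let $\pi_p=\pi_{i_1}\circ\dots\circ\pi_{i_k}$ and $E_p=\pi_p([0,1])$. Each $t\in[0,1]$ determines a finite or infinite word, whose finite prefixes are the words $p$ with $t\in E_p$. The word of $\pi_p(t)$ is $p$ followed by the word of $t$.

To the $i$th rule attach the box $E^i=\prod_jE_{p_j}$ and the affine map $A^i$ with components $\pi_{p_j'}\circ\pi_{p_j}^{-1}$. On $E^i$, this map applies the rule to the words of the coordinates. Any two rules have, on some stack, left-hand words of which neither is a prefix of the other. Distinct boxes are therefore at least $\Lambda^{-l}$ apart in the maximum norm. Let $\tilde E^i$ be $E^i$ with each side shortened by $\Delta$ at both ends.

Define $f(h,\eta,v)=(h^+,\eta^+,v^+)$ on $\mathbb R_+\times\mathbb R_+\times\mathbb R_+^7$ by
$$
\begin{aligned}
h^+&=\min\{h,[2h-3\eta]_+\},\\
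\eta^+&=\min\big\{h,\ [6\eta-h]_++\Delta^{-1}\min_i\operatorname{dist}_\infty(v,h\tilde E^i)\big\},\\
v_j^+&=\max_i\big[\min\{h,\,hA_j^i(v/h)\}-\Delta^{-1}\operatorname{dist}_\infty(v,hE^i)\big]_+ .
\end{aligned}
$$
Here $hA^i(v/h)$ is understood as a linear function of $(h,v)$, and each distance is a maximum of linear functions of $(h,v)$. All components of $f$ lie in $[0,h]$. For $h>0$, there are two cases.

* If $\eta<h/3$ and $v/h\in E^i$, then $h^+=h$ and $v^+=hA^i(v/h)$. If moreover $\eta\le h/6$ and $v/h\in\tilde E^i$, then $\eta^+=0$.
* If $\eta\ge h/3$ or $v/h$ lies in no box, then $\eta^+=h\ge h^+$. So the first component of $f^2$ vanishes at this point, and $f^3$ vanishes there.

*The halting case.* If $f^{T_0+2}$ is nonzero at some point, the first $T_0$ points of its orbit fall under the first case. Their words give $T_0$ successive steps of the machine, contrary to Lemma 4.2(i). Hence $f$ is nilpotent.

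*The nonhalting case.* Let $(p_1^k,\dots,p_7^k)$ be the infinite run in Lemma 4.2(ii), and put $\bar v_j^k=\pi_{p_j^k}(\frac12)$. The word lengths satisfy $|p_j^k|\le1+lk$. Since $\pi_p(\frac12)\in[\Lambda^{-1},1-\Lambda^{-1}]$ for every finite word $p$, the point $\bar v^k$ lies at least $2\Delta$ inside the box of the rule used at time $k$.

Let $(h^k,\eta^k,v^k)$ satisfy (4) for $f$, with center $(1,0,\bar v^0)$ and $\delta=\Delta/(12\Lambda^{l+1})$. Define the weighted errors
$$\varepsilon_j^k=\Lambda^{|p_j^k|}\,|v_j^k/h^k-\bar v_j^k| .$$
We claim that $h^k\ge\frac12$, $\eta^k\le\delta$ and $\varepsilon_j^k\le\Delta$ for all $k$. This holds for $k=0$, with $\varepsilon_j^0\le4\delta\Lambda$.

As long as the claim holds, $v^k/h^k$ lies in the correct box $\tilde E^i$, and $f(h^k,\eta^k,v^k)=(h^k,0,h^kA^i(v^k/h^k))$. Therefore $\eta^{k+1}\le\delta$ and, summing the errors, $h^{k+1}\ge1-3\delta\ge\frac12$. Also,
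$$|v_j^{k+1}/h^{k+1}-A_j^i(v^k/h^k)|\le4\delta\vartheta_a^k .$$
The slope of $A_j^i$ is $\Lambda^{|p_j^k|-|p_j^{k+1}|}$. Hence
$$\varepsilon_j^{k+1}\le\varepsilon_j^k+4\delta\vartheta_a^k\Lambda^{1+l(k+1)}=\varepsilon_j^k+4\delta\Lambda^{l+1}2^{-k}.$$
Summing gives $\varepsilon_j^{k+1}\le12\delta\Lambda^{l+1}=\Delta$. This proves the claim, so $f$ is $\vartheta_a$-persistent.

*Reduction to one matrix.* The nonnegative map $f$ is built from rational linear combinations, maxima and minima, by a formula whose shape does not depend on $a$. The identities $t=[t]_+-[-t]_+$ and $\max(t,t')=t+[t'-t]_+$ let us write
$$f=f_m\circ\dots\circ f_1,\qquad f_i(\xi)=[W^{(i)}\xi]_+,$$
where the $W^{(i)}$ are rational, and their number and sizes do not depend on $a$. Let $W_a$ be the block cyclic matrix that acts on $(\xi_0,\dots,\xi_{m-1})$ by placing $W^{(i)}\xi_{i-1}$ in position $i$ modulo $m$.

Under $\phi_{W_a}$, each part reaches position 0 within $m$ steps and then undergoes $f$ once every $m$ steps. So $\phi_{W_a}$ is nilpotent if $f$ is.

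Suppose $f$ is $\vartheta_a$-persistent, with center $\bar\xi$ and constant $\delta$. Let $\xi^k$ satisfy (4) for $\phi_{W_a}$, with center $(\bar\xi,0,\dots,0)$ and a small constant $\delta'$. By Lipschitz continuity, $\xi_0^0,\xi_0^m,\xi_0^{2m},\dots$ satisfy (4) for $f$, so their norms are at least $\delta$. Passing from any $k$ to the next multiple of $m$ gives $\delta\le C(\|\xi^k\|+\delta')$, with $C$ independent of $k$ and $\delta'$. Hence $\|\xi^k\|\ge\delta'$ if $\delta'$ is small enough. $\square$

### (d) The undecidability theorem

**Theorem 4.4.** *There is a fixed pair $(n,q)$ such that the following holds for problem (1), for any fixed implementation of Algorithm 2.1 that satisfies Assumption 1.*

*(i) No algorithm decides, given a regular rational $G$, whether the method is locally superlinear. This remains true under the promise that the method is either locally $T$-step quadratic for some $T$, or only linearly convergent from an open set with $y^*$ in its closure.*

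*(ii) No computable function on the regular rational matrices $G$ bounds the least such $T$ whenever it exists.*

**Proof.** Take $r$ from Lemma 4.3, and put $n=8r+13$, $q=4r+6$ and $G_a=G(W_a,\vartheta_a)$. This matrix is computable from $a$, and it is regular by Lemma 2.3. By Lemma 4.3 and Theorem 3.2, the first alternative in (i) holds if $\mathcal U$ halts on $a$, and the second holds otherwise. This proves (i).

Suppose that $T(G)$ is a computable bound as in (ii). By Theorem 3.2(i) and (ii), $\mathcal U$ halts on $a$ if and only if $\phi_{W_a}^{T(G_a)}=0$. This identity is a first-order statement over the reals with rational coefficients, so it is decidable by Tarski's theorem [16]. This is a contradiction. $\square$

**Remark 3.** Consider any decidable condition on rational $G$ that, for regular problems, guarantees local superlinear convergence. By Tarski's theorem, this includes every sufficient condition given by a first-order formula over the reals with rational coefficients. Strict complementarity, rank conditions and second-order conditions are all expressed by such formulas. The condition must fail for infinitely many $G_a$ on which the method is locally $T$-step quadratic for some $T$. Otherwise, adding the finitely many exceptions would contradict Theorem 4.4(i). Hence there is no weakest decidable substitute for strict complementarity.

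**Remark 4.** For the general constraint matrices allowed in [11], and with exact unregularized Newton steps, quadratic convergence itself is undecidable. A rational $LDL^T$ factorization and the four-square theorem give rational diagonal matrices $A_1,\dots,A_q$ of order $4q$ with Gram matrix $\frac38Q$. Take $G=I-A_1-A_2$ and the linear constraints $\langle A_i,X\rangle\ge\operatorname{tr}A_i$. Then $\theta$ is exactly quadratic near $y^*=(1,1,0,\dots,0)$, with Hessian $\frac38Q$. Section 3 applies with $z$ absent and all remainders zero. If $\mathcal U$ halts, every run started near $y^*$ reaches it in a bounded number of steps. Otherwise, convergence is only linear from an open set.
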